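# Strong convergence without weak continuity for pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for extragradient methods on pseudomonotone problems in Hilbert spaces usually rely on weak continuity. We show that the standard methods can fail without it, and that a different method does not need it. The new method has a single loop and uses one subgradient and two projections per iteration. It converges strongly to a common solution of an equilibrium problem and a nonexpansive fixed point problem whenever one exists. The bifunction must be subdifferentiable in its second variable, pseudomonotone on a convex superset of the feasible set whose interior meets that set, and either upper hemicontinuous or of Lipschitz type. No bound on the subgradients is required. We then consider the inertial viscosity subgradient extragradient method in a separable infinite-dimensional space, with a constant or homothetic contraction. For every admissible prescribed choice of its parameters and every bounded set of starting points, we construct a Lipschitz pseudomonotone operator for which all infinite runs eventually stay away from the unique solution. In particular, the main theorem of Xie, Cai and Tan (Optimization, 2024) is false as stated. Its conclusion holds for the new method under the same hypotheses on the problem.

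**Keywords:** Equilibrium problem; fixed point; pseudomonotone bifunction; strong convergence; weak continuity; counterexample

**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$. The equilibrium problem asks for $x^*\in C$ such that
$$f(x^*,y)\ge0,\qquad\forall\,y\in C.$$
Its solution set is denoted by $EP(f,C)$. The choice $f(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality for an operator $A$. Given a nonexpansive mapping $T$ with fixed point set $F(T)$, we look for a point of
$$\Gamma:=EP(f,C)\cap F(T).$$

For pseudomonotone $f$, the standard tools are the extragradient method [2] and its subgradient version [3–5]. Strong convergence is usually obtained by adding an anchor or a contraction $g$ [6]. A representative scheme is the following one.

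---
**Algorithm 1** (Xie, Cai and Tan [1, Algorithm 3]). Given $\tau_1>0$, $\mu\in(0,1)$ and $k\in(0,1]$, compute
$$\begin{aligned}
u_n&=t_n+\theta_n(t_n-t_{n-1}),\\
v_n&=\arg\min_{y\in C}\{\tau_nf(u_n,y)+\tfrac12\|y-u_n\|^2\},\\
w_n&=\arg\min_{y\in T_n}\{k\tau_nf(v_n,y)+\tfrac12\|y-u_n\|^2\},\\
t_{n+1}&=\alpha_ng(t_n)+\beta_nt_n+(1-\beta_n-\alpha_n)Tw_n.
\end{aligned}$$
Here $T_n=\{x:\langle u_n-\tau_nz_n-v_n,x-v_n\rangle\le0\}$, and $z_n$ is the subgradient in the optimality condition for $v_n$. The next step size is the minimum of $\tau_n$ and
$$\frac\mu2\,\frac{\|u_n-v_n\|^2+\|w_n-v_n\|^2}{f(u_n,w_n)-f(u_n,v_n)-f(v_n,w_n)}$$
if the denominator is positive, and is $\tau_n$ otherwise. The method stops if $v_n=u_n$.

---

The analysis of such methods must show that certain weak cluster points are solutions. For this one normally assumes that $f(\cdot,y)$ is weakly upper semicontinuous, or that $A$ is sequentially weakly continuous; see [4,5,7,8]. For operators the assumption is sometimes relaxed to weak lower semicontinuity of $\|A\cdot\|$. These conditions are restrictive in infinite dimensions, and the existence theory does not use them [9]. Theorem 3.1 of [1] asserts strong convergence of Algorithm 1 with no such condition. Its proof, however, passes to the weak limit in $f(v_n,y)$.

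This raises two questions. Is weak continuity only an artefact of the proofs? If not, can an equally simple method dispense with it? We answer both.

1. **The standard methods can fail.** Let $\mathcal H$ be separable and infinite-dimensional, and let $g(x)=e+\rho(x-e)$ with $0\le\rho<1$. For every admissible prescribed choice of parameters, Algorithm 1 fails on some Lipschitz pseudomonotone operator, even with $C=\mathcal H$ and $T=I$. The failure occurs for all infinite runs from any prescribed bounded set (Theorem 4.1 and Corollary 4.1). The construction also covers anchored extragradient and proximal point methods with step sizes bounded above and away from zero.

2. **The problem remains solvable.** Algorithm 2 below converges strongly whenever $\Gamma\ne\emptyset$, under the hypotheses of [1] and under the weaker conditions (B1)–(B3) (Theorem 3.1). Upper semicontinuity along line segments is enough regularity in the first variable. The subgradients may be discontinuous and may be unbounded on bounded sets.

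We know of no earlier explicit method with fixed memory that converges in norm in this generality. The subgradient method of [10] needs a paramonotonicity-type condition. The explicit methods of [11,12] need monotonicity and boundedness assumptions. Shrinking projection methods [13] keep all earlier half-spaces. The combined relaxation methods for multivalued problems in [14] and the ellipsoid method of [15] work in finite dimensions.

The closest predecessor of Algorithm 2 is Konnov's method [14], which averages nearby subgradients in an inner loop until it finds a separating half-space. Projection onto such a half-space also appears in [16]. Normalized subgradients are classical in quasiconvex minimization [17], and learning a direction by online gradient steps is an idea of [18]. Our final convergence argument is a blockwise variant of Maingé's [19]. The main new ingredients are Lemma 3.2, which derives a substitute for weak continuity from the uniform boundedness principle, and the construction in Section 4.

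## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. For $x,y\in\mathcal H$ and $c\in C$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{1}$$
$$\|P_Cx-c\|^2\le\|x-c\|^2-\|P_Cx-x\|^2.\tag{2}$$

The bifunction $f$ is said to be:

(i) *pseudomonotone* on a set $\Omega$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\Omega$;

(ii) of *Lipschitz type* on $\Omega$ if there are $c_1,c_2>0$ with
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\qquad\forall\,x,y,z\in\Omega;$$

(iii) *upper hemicontinuous* on $\Omega$ if $\limsup_{s\downarrow0}f(x+s(y-x),y)\le f(x,y)$ for $x,y\in\Omega$.

An operator $A$ is pseudomonotone if $\langle Ax,y-x\rangle$ is. The subdifferential of $f(x,\cdot)$ at $y$ is denoted by $\partial_2f(x,y)$.

**Lemma 2.1** ([20]). *If $T$ is nonexpansive, $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $q\in F(T)$.*

**Lemma 2.2** ([21]). *Let $0\le d_{n+1}\le(1-\alpha_n)d_n+\delta_n+\sigma_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, $\delta_n=o(\alpha_n)$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $d_n\to0$.*

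**Lemma 2.3** (Banach–Steinhaus [22]). *If $\{h_n\}\subset\mathcal H$ is unbounded, then $\{z:\sup_n|\langle h_n,z\rangle|=\infty\}$ is a dense $G_\delta$ set. Hence countably many such sets have a common point.*

**Lemma 2.4** (Fan [23]). *Let $K_n\subset\mathcal H$ be bounded closed convex sets and let $v_n\in\mathcal H$. If $\operatorname{conv}\{v_i:i\in I\}\subset\bigcup_{i\in I}K_i$ for every finite set $I$, then $\bigcap_nK_n\neq\emptyset$.*

## 3. Main results

Let $T:\mathcal H\to\mathcal H$ be nonexpansive, and let $g:\mathcal H\to\mathcal H$ be a contraction with constant $\rho\in[0,1)$. We make the following assumptions on $f$.

**(B1)** For every $x$, $f(x,x)=0$ and $f(x,\cdot)$ is subdifferentiable on $\mathcal H$. In particular, $f(x,\cdot)$ is convex and weakly lower semicontinuous.

**(B2)** $f$ is pseudomonotone on a convex set $\Omega\supset C$ with $C\cap\operatorname{int}\Omega\ne\emptyset$.

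**(B3)** If $q,c\in\Omega$ and $f(q+s(c-q),q)\le0$ for arbitrarily small $s>0$, then $f(q,c)\ge0$.

Natural choices in (B2) are $\Omega=\mathcal H$, and $\Omega=C$ when $C$ has an interior point. Condition (B3) is a form of the upper sign property used in existence theory [24].

The parameters satisfy the following conditions.

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**(C2)** $\beta_n\in[0,1-\alpha_n]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

**(C3)** $\theta_n\ge0$ and $\theta_n\|t_n-t_{n-1}\|\le\delta_n$, where $\delta_n=o(\alpha_n)$.

**(C4)** $\gamma_n\in(0,1]$ is nonincreasing, $\gamma_n\to0$, $\alpha_n=o(\gamma_n^6)$ and $\gamma_n-\gamma_{n+1}=o(\gamma_n^3)$.

---
**Algorithm 2**

**Initialization:** Choose $t_0,t_1\in\mathcal H$ and $v_1\in C$.

**Step 1.** Put $u_n=t_n+\theta_n(t_n-t_{n-1})$. Choose any $z_n\in\partial_2f(v_n,v_n)$. Put $a_n=z_n/\|z_n\|$, or $a_n=0$ if $z_n=0$.

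**Step 2.** Compute
$$r_n=\max\{0,\langle a_n,u_n-v_n\rangle\},\qquad w_n=P_C(u_n-r_na_n).$$

**Step 3.** Compute
$$\begin{aligned}
t_{n+1}&=\alpha_ng(t_n)+\beta_nt_n+(1-\beta_n-\alpha_n)Tw_n,\\
v_{n+1}&=P_C\big((1-\gamma_n)v_n+\gamma_nu_n-\gamma_n^2a_n\big).
\end{aligned}$$
Increase $n$ by one and go to Step 1.

---

**Remark 3.1.** (1) The viscosity step is that of Algorithm 1. The difference is that the trial point $v_n$ is carried from one iteration to the next. If $C=\mathcal H$ and $u_n\equiv u$, then $u-v_{n+1}=(1-\gamma_n)(u-v_n)+\gamma_n^2a_n$. Thus the trial direction is a moving average of normalized subgradients.

(2) Condition (C4) does not restrict $\{\alpha_n\}$. Put $L_1=1$ and $L_{n+1}=\min\{L_n+1,\ 1/\sup_{i>n}\alpha_i\}$. Then $\gamma_n=L_n^{-1/7}$ decreases to zero, $\alpha_n\le\gamma_n^7$ and $\gamma_n-\gamma_{n+1}\le\gamma_n^8$. For $\alpha_n=1/(n+1)$ this gives $\gamma_n=n^{-1/7}$.

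**Lemma 3.1.** *Assume* (B1) *and* (B2). *Then* (B3) *holds if $f$ is upper hemicontinuous or of Lipschitz type on $\Omega$. Under* (B1)–(B3),
$$EP(f,C)=\{q\in C:f(y,q)\le0\ \ \forall\,y\in C\},\tag{3}$$
*and this set is closed and convex.*

**Proof.** Put $y_s=q+s(c-q)$ and suppose that $f(y_s,q)\le0$ for arbitrarily small $s>0$. For these $s$, convexity gives
$$0=f(y_s,y_s)\le(1-s)f(y_s,q)+sf(y_s,c),$$
so $f(y_s,c)\ge0$. This settles the upper hemicontinuous case. In the Lipschitz-type case,
$$sf(q,c)\ge f(q,y_s)\ge f(q,y_s)+f(y_s,q)\ge-(c_1+c_2)s^2\|c-q\|^2.$$
Divide by $s$ and let $s\downarrow0$.

The two inclusions in (3) follow from (B2) and (B3). The right side of (3) is closed and convex by (B1). ∎

The hypotheses of [1, Theorem 3.1] therefore imply (B1)–(B3) with $\Omega=\mathcal H$. Indeed, the Lipschitz-type inequality gives $f(x,x)\ge0$, and pseudomonotonicity then gives $f(x,x)=0$.

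The next lemma takes the place of weak continuity.

**Lemma 3.2.** *Assume* (B1)–(B3), *and let $q\in C\setminus EP(f,C)$. There is $y\in C$ such that*
$$\liminf_{n\to\infty}\langle a_n,x_n-y\rangle>0$$
*whenever $x_n\in C$, $x_n\rightharpoonup q$, and $a_n$ is an element of $\partial_2f(x_n,x_n)$ normalized as in Step 1.*

**Proof.** Choose $c\in C$ with $f(q,c)<0$. After moving $c$ slightly towards a point of $C\cap\operatorname{int}\Omega$, we may assume that $c\in\operatorname{int}\Omega$. Put $y_j=q+(c-q)/j$ for $j\ge1$.

Suppose that no $y_j$ has the stated property. After passing to subsequences, for each $j$ we obtain $x_n^j\rightharpoonup q$ in $C$ and normalized subgradients $a_n^j$ with
$$\langle a_n^j,x_n^j-y_j\rangle\le1/n.\tag{4}$$
If $a_n^j=0$, then $x_n^j\in EP(f,C)$. This set is weakly closed and does not contain $q$. Hence $\|a_n^j\|=1$ for large $n$, and $\{na_n^j\}_n$ is unbounded.

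By Lemma 2.3, there is one vector $z$ with $\sup_nn|\langle a_n^j,z\rangle|=\infty$ for every $j$. Replacing $z$ by $-z$ if necessary, we have
$$\sup_nn\langle a_n^j,z\rangle=+\infty\quad\text{for infinitely many }j.\tag{5}$$
Multiply $z$ by a small positive number, so that $c'=c+z\in\Omega$ and $f(q,c')<0$. Put
$$y_j'=y_j+z/j=q+(c'-q)/j\in\Omega.$$

Fix $j$ as in (5). By (4), $\langle a_n^j,y_j'-x_n^j\rangle\ge0$ for infinitely many $n$. For these $n$, the subgradient inequality gives $f(x_n^j,y_j')\ge0$, and hence $f(y_j',x_n^j)\le0$. Weak lower semicontinuity in the second variable yields $f(y_j',q)\le0$.

This holds for infinitely many $j$. So (B3) gives $f(q,c')\ge0$, a contradiction. ∎

In the next two lemmas, (B1)–(B3) and (C1)–(C4) hold, and the sequences are those of Algorithm 2. Put
$$D_n=r_n^2+\|w_n-u_n\|^2+\|Tw_n-t_n\|^2.$$

**Lemma 3.3.** *Let $p\in C\cap F(T)$ satisfy $f(v_n,p)\le0$ for all $n$, as every $p\in\Gamma$ does. Then $\{t_n\},\{u_n\},\{v_n\},\{w_n\}$ are bounded. Moreover, there is $c>0$ such that $d_n=\|t_n-p\|^2$ satisfies, for large $n$,*
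$$d_{n+1}\le d_n-cD_n-\alpha_n\big[(1-\rho)d_n-2\langle g(p)-p,t_{n+1}-p\rangle\big]+o(\alpha_n).\tag{6}$$

**Proof.** The subgradient inequality gives $\langle a_n,p-v_n\rangle\le0$. Therefore $r_n\langle a_n,u_n-p\rangle\ge r_n^2$. By (2),
$$\begin{aligned}
\|w_n-p\|^2&\le\|u_n-p\|^2-r_n^2-\|w_n-u_n+r_na_n\|^2\\
&\le\|u_n-p\|^2-\tfrac13\big(r_n^2+\|w_n-u_n\|^2\big).
\end{aligned}\tag{7}$$
It follows that
$$\|t_{n+1}-p\|\le(1-(1-\rho)\alpha_n)\|t_n-p\|+\alpha_n\|g(p)-p\|+\delta_n.$$
Thus $\{t_n\}$, $\{u_n\}$ and $\{w_n\}$ are bounded. So is $\{v_n\}$, because for every $x\in C$,
$$\|v_{n+1}-x\|\le(1-\gamma_n)\|v_n-x\|+\gamma_n(\|u_n-x\|+\gamma_n).\tag{8}$$

Write $t_{n+1}=\alpha_ng(t_n)+(1-\alpha_n)\bar t_n$, where $\bar t_n=\beta_n't_n+(1-\beta_n')Tw_n$ and $\beta_n'=\beta_n/(1-\alpha_n)$. By (7), (C2) and (C3), there is $c>0$ such that, for large $n$,
$$\begin{aligned}
\|\bar t_n-p\|^2&\le\beta_n'd_n+(1-\beta_n')\|w_n-p\|^2-\beta_n'(1-\beta_n')\|Tw_n-t_n\|^2\\
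&\le d_n-2cD_n+o(\alpha_n).
\end{aligned}$$
Finally, (1) and convexity of the squared norm give
$$d_{n+1}\le\alpha_n\|g(t_n)-g(p)\|^2+(1-\alpha_n)\|\bar t_n-p\|^2+2\alpha_n\langle g(p)-p,t_{n+1}-p\rangle.$$
Since $\rho^2\le\rho$ and $\alpha_n\le1/2$ for large $n$, this proves (6). ∎

Divide the indices into blocks $I_\ell=[n_\ell,n_{\ell+1})$, where $n_1=1$ and $n_{\ell+1}=n_\ell+2\lceil\gamma_{n_\ell}^{-2}\rceil$. Put $\Lambda_\ell=\sum_{n\in I_\ell}\alpha_n$. By (C4),
$$\Lambda_\ell=o(\gamma_{n_\ell}^4),\qquad\max_{n\in I_\ell}|\gamma_n/\gamma_{n_\ell}-1|\to0.\tag{9}$$

**Lemma 3.4.** *Suppose that $\{t_n\},\{u_n\},\{v_n\},\{w_n\}$ are bounded. Let $\ell\to\infty$ through a subsequence on which $\sum_{n\in I_\ell}D_n=O(\Lambda_\ell)$ and $t_{n_\ell}\rightharpoonup q$. Then*
$$\max_{n_\ell\le n\le n_{\ell+1}}\|t_n-t_{n_\ell}\|\to0\qquad\text{and}\qquad q\in\Gamma.$$

**Proof.** Write $\gamma=\gamma_{n_\ell}$ and $x_\ell=w_{n_\ell}\in C$. We have $\|t_{n+1}-t_n\|\le O(\alpha_n)+\sqrt{D_n}$. The Cauchy–Schwarz inequality and (9) give
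$$\sum_{n\in I_\ell}\|t_{n+1}-t_n\|\le O(\Lambda_\ell)+O\big(\gamma^{-1}\sqrt{\Lambda_\ell}\big)=o(\gamma).$$
This proves the first assertion. It also shows that, uniformly for $n\in I_\ell$,
$$\|u_n-x_\ell\|=o(\gamma),\qquad r_n=o(\gamma).\tag{10}$$
Moreover, $x_\ell\rightharpoonup q$ and $Tx_\ell-x_\ell\to0$. Hence $q\in C\cap F(T)$ by Lemma 2.1.

Suppose that $q\notin EP(f,C)$, and take $y$ from Lemma 3.2. For large $\ell$, the product of the factors $1-\gamma_n$ over either half of $I_\ell$ is at most $\exp(-1/(2\gamma))$. By (8) and (10), $\|v_n-x_\ell\|\to0$ uniformly on the second half $I_\ell'$ of $I_\ell$.

In each $I_\ell'$ select an index minimizing $\langle a_n,v_n-y\rangle$. The selected points $v_n$ converge weakly to $q$. Lemma 3.2 therefore provides $b>0$ such that, for large $\ell$,
$$\langle a_n,x_\ell-y\rangle\ge b,\qquad\forall\,n\in I_\ell'.\tag{11}$$

Let $M>\sup_\ell\|x_\ell-y\|$, and put
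$$\sigma=\frac{b\gamma}{8M^2},\qquad c_\ell=x_\ell+\sigma(y-x_\ell).$$
For large $\ell$ we have $c_\ell\in C$. Note that $\langle a_n,v_n-c_\ell\rangle\ge\langle a_n,u_n-c_\ell\rangle-r_n$. Thus (10) and (11) give, for large $\ell$ and $n\in I_\ell'$,
$$\langle a_n,u_n-c_\ell\rangle\ge\frac{\sigma b}2,\qquad\langle a_n,v_n-c_\ell\rangle\ge\frac{\sigma b}2,\qquad\|u_n-c_\ell\|^2\le2\sigma^2M^2=\frac{\sigma b\gamma}4.$$
By the definition of $v_{n+1}$ and (9),
$$\begin{aligned}
\|v_{n+1}-c_\ell\|^2&\le(1-\gamma_n)\|v_n-c_\ell\|^2+\gamma_n\|u_n-c_\ell\|^2-\gamma_n^2\sigma b+\gamma_n^4\\
&\le(1-\gamma_n)\|v_n-c_\ell\|^2-\gamma_n\sigma b\gamma/2.
\end{aligned}$$
So each step in $I_\ell'$ multiplies $\|v_n-c_\ell\|^2+\sigma b\gamma/2$ by at most $1-\gamma_n$. At the end of the block,
$$\frac{b^2\gamma^2}{16M^2}=\frac{\sigma b\gamma}2=O\big(\exp(-1/(2\gamma))\big).$$
This is impossible as $\gamma\to0$. ∎

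**Theorem 3.1.** *Assume* (B1)–(B3), (C1)–(C4) *and $\Gamma\ne\emptyset$. Then the sequence $\{t_n\}$ generated by Algorithm 2 converges strongly to the unique point $p$ with $p=P_\Gamma g(p)$.*

**Proof.** The set $\Gamma$ is closed and convex, so the contraction $P_\Gamma\circ g$ has a unique fixed point $p$. Put $d_n=\|t_n-p\|^2$ and fix $\varepsilon>0$. We claim that, for all large $\ell$,
$$d_{n_\ell}\ge\varepsilon\quad\Longrightarrow\quad d_{n_{\ell+1}}\le d_{n_\ell}-\tfrac12(1-\rho)\varepsilon\Lambda_\ell.\tag{12}$$

Suppose that (12) fails along a subsequence. By boundedness, we may assume that $t_{n_\ell}\rightharpoonup q$ along it. Summing (6) over $I_\ell$ gives
$$c\sum_{n\in I_\ell}D_n\le d_{n_\ell}-d_{n_{\ell+1}}+O(\Lambda_\ell)\le O(\Lambda_\ell).$$
Lemma 3.4 shows that $q\in\Gamma$, and so $\langle g(p)-p,q-p\rangle\le0$. By the first assertion of that lemma, the bracket in (6) is at least $(1-\rho)\varepsilon-o(1)$, uniformly on $I_\ell$. Summing (6) again gives the conclusion of (12). This contradiction proves the claim.

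Since $\sum_\ell\Lambda_\ell=\infty$, (12) implies that $d_{n_\ell}<\varepsilon$ for infinitely many $\ell$. By (6), $d_n$ increases by at most $O(\Lambda_\ell)=o(1)$ within a block. Together with (12), this yields $\limsup_nd_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $t_n\to p$. ∎

The method also finds common solutions of several equilibrium problems.

**Corollary 3.1.** *Let $(f_j,C_j)$ satisfy* (B1)–(B3) *for $j=1,\dots,N$, and let $\Gamma=F(T)\cap\bigcap_jEP(f_j,C_j)$ be nonempty. In Algorithm 2, keep one trial point $v_n^j$ for each problem, compute $r_n^j$ and $w_n^j$ by Step 2, and put $w_n=N^{-1}\sum_jw_n^j$. Under* (C1)–(C4), *$t_n$ converges strongly to $p=P_\Gamma g(p)$.*

**Proof.** Averaging (7) gives (6) with
$$D_n=\sum_j\big((r_n^j)^2+\|w_n^j-u_n\|^2\big)+\|Tw_n-t_n\|^2.$$
The proof of Lemma 3.4 applies to each $j$, with $x_\ell=w_{n_\ell}^j$. The proof of Theorem 3.1 is unchanged. ∎

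For a single equilibrium problem, the iterates also characterize solvability.

**Corollary 3.2.** *Assume* (B1)–(B3), (C1)–(C4) *and $T=I$. The sequence $\{t_n\}$ generated by Algorithm 2 is bounded if and only if $EP(f,C)\neq\emptyset$.*

**Proof.** If a solution exists, Lemma 3.3 gives boundedness. Conversely, let $\{t_n\}$ be bounded. By (8) and Step 2, so are $\{v_n\}$ and $\{w_n\}$.

Let $K$ be the closed convex hull of $\{v_n\}$, and put $K_n=\{x\in K:f(v_n,x)\le0\}$. If $x=\sum\lambda_iv_i$ is a finite convex combination, then $0\le\sum\lambda_if(x,v_i)$. By pseudomonotonicity, $x\in K_i$ for one of these indices. Lemma 2.4 gives $p\in\bigcap K_n$.

Lemma 3.3 applies to this $p$. Hence, for some $M>0$ and all large $\ell$,
$$d_{n_{\ell+1}}\le d_{n_\ell}-c\sum_{n\in I_\ell}D_n+M\Lambda_\ell.$$
Since $\sum\Lambda_\ell=\infty$, we have $c\sum_{I_\ell}D_n\le2M\Lambda_\ell$ for infinitely many $\ell$. Lemma 3.4, applied along a weakly convergent subsequence, gives a solution. ∎

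We next specialize to variational inequalities. For a possibly multivalued operator $A$, let $VI(C,A)$ be the set of $x\in C$ for which some $z\in Ax$ satisfies $\langle z,y-x\rangle\ge0$ for all $y\in C$.

**Corollary 3.3.** *Suppose that one of the following holds:*

(a) *$A:\mathcal H\to\mathcal H$ is pseudomonotone on a set $\Omega$ as in* (B2), *and $s\mapsto\langle A(x+sy),y\rangle$ is continuous for all $x,y$;*

(b) *$A$ is maximal monotone with domain $\mathcal H$.*

*Assume* (C1)–(C4), *and let $\Gamma=VI(C,A)\cap F(T)$ be nonempty. Then Algorithm 2, with $z_n\in Av_n$, converges strongly to $p=P_\Gamma g(p)$.*

**Proof.** In case (a), apply Lemma 3.1 and Theorem 3.1 to $f(x,y)=\langle Ax,y-x\rangle$.

In case (b), $A$ is locally bounded, has closed convex values, and its graph is sequentially closed in the strong–weak topology [20]. Put $f(x,y)=\max_{z\in Ax}\langle z,y-x\rangle$. These properties make $f$ upper hemicontinuous. Also $f(x,y)+f(y,x)\le0$, condition (B1) holds, and $\partial_2f(x,x)=Ax$. The optimality condition for minimizing $f(x,\cdot)$ on $C$ gives $EP(f,C)=VI(C,A)$. ∎

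## 4. Counterexamples

We now show that Algorithm 1 does not have the property of Theorem 3.1. To treat several methods together, we consider sequences satisfying
$$\begin{gathered}
x_{n+1}=\alpha_ne+(1-\alpha_n)(x_n-\lambda_nAy_n)+\varepsilon_n,\\
\|\varepsilon_n\|\le\delta_n,\qquad\|y_n-x_n\|\le K\|Ay_n\|+\delta_n,\\
0\le\lambda_n\le K\ \text{ for all }n,\qquad\lambda_n\ge1/K\ \text{ for }n\ge K.
\end{gathered}\tag{13}$$
The anchored proximal point method corresponds to $y_n=x_n-\lambda_nAy_n$. The anchored extragradient method corresponds to $y_n=x_n-\lambda_nAx_n$; it satisfies (13), after doubling $K$, if $A$ is $1/(2K)$-Lipschitz.

**Theorem 4.1.** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\|e-p\|=1$. Fix $\{\alpha_n\}$ satisfying* (C1), *numbers $0\le\delta_n=o(\alpha_n)$, and constants $K\ge1$ and $L,R>0$. There is a bounded, $L$-Lipschitz, pseudomonotone operator $A:\mathcal H\to\mathcal H$, whose only zero is $p$, with the following property. Every sequence satisfying* (13) *and $\|x_1-e\|\le R$ has*
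$$\|x_n-p\|\ge\tfrac14\ \text{ for all large }n,\qquad\|x_n-e\|\le10^{-4}\ \text{ for infinitely many }n.$$
*In particular, $\{x_n\}$ does not converge to $p$, even weakly.*

The operator is a positive scalar function times a skew linear operator. It rotates the iterates away from the anchor with little loss of norm. In the region they reach, the scalar factor is so small that the anchor pulls them almost straight back. The cycle then repeats.

**Proof.** *Step 1: the operator.* By an affine isometry, we may take $p=0$, $e\equiv1$ and
$$\mathcal H=L^2\big([-1,1],(1-|\omega|)\,d\omega;\mathbb C\big),$$
regarded as a real Hilbert space. Let $(Bx)(\omega)=\mathrm i\omega x(\omega)$ and $U_s=\exp(-sB)$. The operator $B$ is skew and injective, and $\|B\|=1$. The $U_s$ are isometries, and $U_se\rightharpoonup0$ as $s\to\infty$ by the Riemann–Lebesgue lemma. Moreover,
$$\kappa(s):=\langle U_se,e\rangle=\Big(\frac{\sin(s/2)}{s/2}\Big)^2\ge0.$$
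Put
$$r=\tfrac1{100}\inf_{s\ge0.01}(1-\kappa(s))\in(0,10^{-4}],\qquad\eta=r/100.$$

Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union and $e\in E_1$. Write $\Delta_j(x)=\operatorname{dist}(x,E_j)$. Choose $1\le s_1<s_2<\cdots\to\infty$ and indices $J_1\le J_2\le\cdots$ such that
$$\|P_{E_j}U_se\|\le0.01\ \ (s\ge s_j),\qquad\Delta_{J_j}(U_se)\le\eta\ \ (0\le s\le s_j+1).\tag{14}$$
The first choice is possible by weak convergence, and the second by compactness.

Let $\chi(s)=\min\{1,\max\{0,1-s\}\}$ and $h(x)=\max\{\|x-e\|,r\}$. Define
$$\begin{aligned}
\psi_j(x)&=\chi\big(10\Delta_j(x)/h(x)-1\big),\qquad j\ge1,\\
\psi_0(x)&=\chi(27-20\|x-e\|),\\
\zeta(x)&=\max\{1/m_0,\ \chi(3-4\|x-e\|/r)\},
\end{aligned}$$
where $m_0$ is an integer chosen below. These functions take values in $[0,1]$ and have the following properties.

- For $j\ge1$, $\psi_j=1$ where $\Delta_j\le h/10$, and $\psi_j=0$ where $\Delta_j\ge h/5$.
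- $\psi_0=1$ where $\|x-e\|\ge1.35$, and $\psi_0=0$ where $\|x-e\|\le1.3$.
- $\zeta=1$ where $\|x-e\|\ge3r/4$, and $\zeta=1/m_0$ where $\|x-e\|\le r/2$.

For numbers $0<b_j'\le b_j$ chosen below, put
$$\varphi(x)=\frac{\zeta(x)}{\max\{1,\|x\|/3\}}\sum_{j\ge1}\big(b_j'+b_j\psi_0(x)\big)\psi_j(x),\qquad Ax=\varphi(x)Bx.$$
Since $\Delta_j(x)\to0$ for each $x$, we have $\varphi>0$. Thus $0$ is the only zero of $A$. Pseudomonotonicity follows from
$$\langle Ax,y-x\rangle=\varphi(x)\langle Bx,y\rangle,\qquad\langle Ay,x-y\rangle=-\varphi(y)\langle Bx,y\rangle.$$
The functions $\zeta$ and $\psi_j$ are $(20/r)$-Lipschitz; for $j\ge1$ this uses $\Delta_j\le h$. The map $x\mapsto x/\max\{1,\|x\|/3\}$ is the projection onto a ball. Hence $A$ is Lipschitz, with constant at most an absolute multiple of $\sum b_j$. Writing $\bar b_j=2K\sum_{l>j}b_l$ for $j\ge0$, we also have $K\|Ax\|\le3\bar b_0$.

*Step 2: the constants.* Let $\omega_1=R$ and $\omega_{n+1}=(1-\alpha_n)\omega_n+\delta_n$. By Lemma 2.2, there is $n_*$ such that $\omega_n+\delta_n\le r/8$ for $n\ge n_*$. Choose a decreasing positive sequence $\{b_j\}$ so small that the Lipschitz bound of Step 1 is at most $L$ and
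$$3n_*\bar b_0\le r/8,\qquad4K^2\sum_{j\ge0}(s_{j+1}+1)\bar b_j\le\eta/2.\tag{15}$$

Put $M_j=Ks_j/b_{J_j}$. Since $\alpha_n\to0$, there is an integer $N_j$ such that every interval of at most $M_j$ indices on which $\sum\alpha_i\ge0.01$ lies in $[1,N_j-1]$. Since $\sum\alpha_n=\infty$, there is $N_j'>N_{j+1}$ with
$$\prod_{N_{j+1}\le i<N_j'}(1-\alpha_i)\le r/10.\tag{16}$$
Set $b_l'=b_l$ for $l\le J_1$. Choose the remaining $b_l'\in(0,b_l]$ so that
$$3KN_j'\sum_{l>j}b_l'\le\eta,\qquad\forall\,j\ge J_1.\tag{17}$$
Finally, choose $m_0>\max\{n_*,K,N_{J_1}\}$ such that $\alpha_n\le\eta$ and $\delta_n\le\eta\alpha_n/4$ for $n\ge m_0$.

*Step 3: the initial iterations.* By (13),
$$\|x_{n+1}-e\|\le(1-\alpha_n)\|x_n-e\|+\lambda_n\|Ay_n\|+\delta_n.\tag{18}$$
Hence $\|x_n-e\|\le\omega_n+r/8$ for $n\le n_*$. For $n_*\le n\le m_0$, induction gives
$$\|x_n-e\|\le\omega_n+r/8+3\bar b_0(n-n_*)/m_0.$$
Indeed, this bound implies $\|y_n-e\|\le r/2$, and so $\lambda_n\|Ay_n\|\le3\bar b_0/m_0$. In particular, $\|x_{m_0}-e\|\le r$.

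Now let $m\ge m_0$ satisfy $\|x_m-e\|\le r$. Let $m'$ be the next index with this property, with $m'=\infty$ if there is none. It suffices to prove that
$$m'<\infty,\qquad\|x_n\|\ge1/4\quad(m\le n\le m').\tag{19}$$

*Step 4: approximation by rotations.* For $n\ge m$, put
$$\sigma_n=\lambda_n\varphi(y_n),\qquad\Theta_n=\sum_{i=m}^{n-1}\sigma_i,\qquad\pi_n=\prod_{i=m}^{n-1}(1-\alpha_i).$$
We have $\sigma_n\le\bar b_0\le\eta$ and $\|y_n-x_n\|\le\eta$. If $\|x_n\|\le2$, then
$$\|y_n-x_n\|\le3K^2\sigma_n+\delta_n,\qquad\|(I-\sigma_nB-U_{\sigma_n})x_n\|\le\sigma_n^2.$$
Consequently,
$$\|x_{n+1}-\alpha_ne-(1-\alpha_n)U_{\sigma_n}x_n\|\le4K^2\sigma_n^2+2\delta_n.\tag{20}$$
Therefore, as long as
$$4K^2\sum_{i=m}^{n-1}\sigma_i^2\le\eta/2,\tag{21}$$
induction gives
$$\Big\|x_n-\pi_nU_{\Theta_n}x_m-\sum_{i=m}^{n-1}\frac{\alpha_i\pi_n}{\pi_{i+1}}U_{\Theta_n-\Theta_{i+1}}e\Big\|\le\eta.\tag{22}$$
The weights in the sum add up to $1-\pi_n$. Hence the terms $2\delta_i$ contribute at most $\eta/2$ to the error, and (22) implies $\|x_n\|\le1.01$.

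Let $m_1$ be the first index with $\Theta_{m_1}\ge0.01$. Up to this index, (21) follows from (15), and (22) gives $\|x_n-e\|\le0.02$. If $m_1=\infty$, then $\sum\lambda_n\|Ay_n\|<\infty$. In that case $x_n\to e$ by (18) and Lemma 2.2, and (19) holds. So let $m_1$ be finite.

For $n\ge m_1$, put $Q_n=\pi_n/\pi_{m_1}$ and $S_n=\Theta_n-\Theta_{m_1}$. Let $m_2$ and $m_3$ be the first indices with $Q_{m_2}\le0.99$ and $Q_{m_3}\le0.5$. Then $Q_{m_2}\ge0.989$ and $Q_{m_3}\ge0.4999$. Iterating (20) from $m_1$ gives, under (21),
$$\|x_n-Q_nU_{S_n}e-Z_n\|\le0.02Q_n+\eta,\qquad Z_n=\sum_{i=m_1}^{n-1}\frac{\alpha_iQ_n}{Q_{i+1}}U_{S_n-S_{i+1}}e.\tag{23}$$
Since $\kappa\ge0$, it follows from (23) and (14) that, for $m_1\le n\le m_3$,
$$\langle x_n,U_{S_n}e\rangle\ge0.48,\qquad\Delta_j(x_n)\ge0.46\ \text{ if }S_n\ge s_j.\tag{24}$$

If $S_n\ge s_j$, then $\Delta_j(y_n)\ge0.45\ge h(y_n)/5$. Hence $\psi_l(y_n)=0$ for $1\le l\le j$, and $\sigma_n\le\bar b_j$. Group the indices according to the condition $s_j\le S_i<s_{j+1}$, and put all earlier indices in group $0$. The sum of the $\sigma_i$ over group $j$ is at most $s_{j+1}+1$. Therefore
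$$\sum_{i=m}^{n}\sigma_i^2\le\sum_{j\ge0}(s_{j+1}+1)\bar b_j.$$
By (15), this gives (21) at $n+1$. Thus (21)–(24) hold up to $m_3$ by induction. If $m'\le m_3$, then (19) follows. From now on, assume that $m'>m_3$.

*Step 5: the angle bounds the time.* Let $m_1\le n<m_2$. By (22) and the definition of $r$,
$$\|x_n-e\|\ge1-\langle x_n,e\rangle\ge\pi_n(1-\kappa(\Theta_n)-r)-\eta\ge99r\pi_n-\eta.$$
Also $\|x_n-e\|>r=100\eta$, so $\zeta(y_n)=1$. If $S_n<s_j$, then (22) and (14) give
$$\Delta_{J_j}(y_n)\le r\pi_n+3\eta\le0.05\|x_n-e\|\le h(y_n)/10.$$
Hence $\psi_{J_j}(y_n)=1$.

If $S_n<s_1$, this shows that $\varphi(y_n)\ge b_{J_1}'=b_{J_1}$. If $S_n\ge s_1$, then $\kappa(S_n)\le0.01$, and (23) gives
$$\|y_n-e\|\ge\sqrt{1.98}-0.04-2\eta>1.35,$$
so that $\psi_0(y_n)=1$. In both cases,
$$\sigma_n\ge b_{J_j}/K\quad\text{whenever }S_n<s_j.$$

Thus $S_{m_2}<s_j$ implies $m_2-m_1\le M_j$. Since $\sum_{m_1\le i<m_2}\alpha_i\ge0.01$, it also implies $m_2\le N_j$. But $m_2>m_0>N_{J_1}$. Hence there is $j\ge J_1$, fixed from now on, with
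$$s_j\le S_{m_2}<s_{j+1},\qquad m_2\le N_{j+1}.$$
By (16), $Q_{N_j'}\le r/10$. In particular, $m_3\le N_j'$.

*Step 6: the return to the anchor.* The terms of $Z_{m_3}$ with $i<m_2$ have total weight $(1-Q_{m_2})Q_{m_3}/Q_{m_2}\le0.006$. For the other terms, $\kappa(S_{i+1})\le0.01$. Therefore $\langle U_{S_{m_3}}e,Z_{m_3}\rangle\le0.012$. It follows that the vector $X=Q_{m_3}U_{S_{m_3}}e+Z_{m_3}$ satisfies $\|X\|^2\le0.52$ and $\langle X,e\rangle\ge0$. By (23) and (24),
$$\|x_{m_3}-e\|\le\sqrt{1.52}+0.011<1.25,\qquad\langle x_{m_3},e\rangle\ge-0.011,\qquad\Delta_j(x_{m_3})\ge0.46.\tag{25}$$

Put $R_n=Q_n/Q_{m_3}$. We claim that
$$\|x_n-e-R_n(x_{m_3}-e)\|\le2\eta,\qquad m_3\le n\le\min\{m',N_j'\}.\tag{26}$$
Suppose that (26) holds at an index $n<m'$. Then $r<1.25R_n+2\eta$, so $R_n>0.78r$. By (25), and because $e\in E_j$,
$$h(y_n)\le1.3R_n,\qquad\Delta_j(y_n)\ge0.46R_n-3\eta\ge0.42R_n.$$
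Hence $\psi_l(y_n)=0$ for $0\le l\le j$, and (17) gives $\lambda_n\|Ay_n\|\le\eta/N_j'$. When (13) is iterated from $m_3$, the operator terms therefore contribute at most $\eta$ in total. The terms $\varepsilon_i$ contribute at most $\eta/4$. This proves (26) by induction.

Since $R_{N_j'}\le r/4.999<0.78r$, we must have $m'\le N_j'$. Finally, (25) and (26) give, for $m_3\le n\le m'$,
$$\|x_n\|\ge\max\{\Delta_j(x_n),\langle x_n,e\rangle\}\ge\max\{0.46R_n,\ 1-1.011R_n\}-2\eta>\tfrac14.$$
This proves (19). ∎

**Corollary 4.1.** *Let $\mathcal H$ be separable and infinite-dimensional. Take $C=\mathcal H$, $T=I$ and $g(x)=e+\rho(x-e)$, where $0\le\rho<1$. Fix $\tau_1>0$, $\mu\in(0,1)$, $k\in(0,1]$, $R>0$, and sequences $\{\alpha_n\},\{\beta_n\},\{\delta_n\}$ as in* (C1)–(C3).

*There is a Lipschitz pseudomonotone operator $A$ such that $f(x,y)=\langle Ax,y-x\rangle$ is of Lipschitz type and $\Gamma$ is a single point $p$. Every infinite run of Algorithm 1 that satisfies* (C3) *and $\|t_1-e\|\le R$ has $\liminf\|t_n-p\|\ge1/4$ and does not converge weakly to $p$. The run with $t_0=t_1=e$ and $\theta_n=0$ is infinite.*

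**Proof.** Put $L=\mu/(2\tau_1)$. For any $L$-Lipschitz operator $A$,
$$f(u,w)-f(u,v)-f(v,w)=\langle Au-Av,w-v\rangle\le\tfrac L2\big(\|u-v\|^2+\|w-v\|^2\big).$$
Thus $f$ is of Lipschitz type, and $\tau_n=\tau_1$ for all $n$. Since $C=T_n=\mathcal H$,
$$v_n=u_n-\tau_1Au_n,\qquad w_n=u_n-k\tau_1Av_n.$$
From $\tau_1L\le1/2$ we get $\|Au_n\|\le2\|Av_n\|$. Hence $\|v_n-t_n\|\le2\tau_1\|Av_n\|+\delta_n$.

It follows that $x_n=t_n$ and $y_n=v_n$ satisfy (13), with anchor weights $(1-\rho)\alpha_n$ and
$$\lambda_n=\frac{k\tau_1(1-\beta_n-\alpha_n)}{1-(1-\rho)\alpha_n},\qquad\varepsilon_n=(1-\beta_n-\alpha_n)(u_n-t_n).$$
The constant $K$ depends only on the prescribed parameters. Apply Theorem 4.1.

Algorithm 1 stops only if $u_n=p$. For $t_1=e$ and $\theta_n=0$, the estimates of Step 3 hold with $\omega_n$ replaced by $0$. Together with (19), they give $\|u_n-p\|\ge1/4$ for all $n$. So this run is infinite. ∎

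**Remark 4.1.** The problem in Corollary 4.1 satisfies every hypothesis of [1, Theorem 3.1]. That theorem is therefore false as stated. The invalid step in its proof is the identity $\limsup f(v_{n_k},y)=f(q,y)$. The variational inequality result [1, Corollary 3.1] assumes sequential weak continuity and is not contradicted.

On the same problem, Algorithm 2 converges strongly to $p$ from every starting point, with the same $g$, $\alpha_n$, $\beta_n$ and $\delta_n$. This follows from Corollary 3.3 and Remark 3.1(2).

## 5. Conclusions

Weak continuity cannot simply be deleted from the convergence theory of viscosity extragradient methods. In a separable infinite-dimensional space, with a constant or homothetic contraction, every admissible prescribed choice of parameters fails on some Lipschitz pseudomonotone operator.

The problem itself does not require weak continuity. Under (B1)–(B3), a trial point that averages normalized subgradients restores strong convergence whenever a common solution exists. The resulting method has a single loop and fixed memory, and it extends to finitely many equilibrium problems.

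Our results are qualitative. We give no convergence rate and make no claim about numerical performance. The case in which $C$ has empty interior and $f$ is pseudomonotone only on $C$ is not covered.
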